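# From Stability to Optimality: Which Remoteness Weights Make Off-Policy Updates Converge

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy actors often weight a replayed sample by how unlikely it has become. Huo et al. (2026) showed that tapering remote negative samples stabilizes this update at a fixed context with frozen advantages. Whether it finds a good policy was left open. We answer this question for softmax policies with shared linear parameters, adaptive replay, and advantages that move with the learner. For contextual bandits we give a necessary and sufficient condition on arbitrary monotone weights. In finite-horizon MDPs, assuming only replay coverage of optimal actions and a stagewise linear $Q^*$, the update with unit positive weight reaches the optimum on every instance if and only if its negative weight vanishes in the far field. Importance weighting, truncated importance weighting, and global rescaling of negatives all fail. Tapered negatives also accelerate learning: weight $\pi^\beta$ gives last-iterate error $\Theta(t^{-1/\min\{\beta,2\}})$ when optimal actions are unique, whereas no bounded positive-only update beats $1/t$. We add dimension-free bounds, which are minimax optimal for bandits, and a critic-free guarantee for verifier-labeled sequences.

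## 1 Introduction

An off-policy actor raises the probability of replayed actions with positive advantage and lowers that of the others. Many algorithms differ mainly in the weights on these two branches. Huo et al. (2026) express the weights as functions of *remoteness*, the surprisal of the action under the current policy. They show that an unweighted negative branch can repel the policy without limit, and their method, DRPO, tapers that branch. Their theorems concern stability in output coordinates, with frozen data and advantages, and leave task reward to experiments. We take up the question behind that work: which weights make unlimited reuse find an optimal policy?

Shared parameters make the question difficult. Even the exact policy gradient can converge to a wrong action when rewards are linear in the policy's features (Lin et al., 2025). A tapered update is biased as well. Once its advantages follow the learner, it is not in general the gradient of a fixed objective, so arguments based on monotone improvement are unavailable.

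The answer depends only on the tails of the two weights: attraction toward remote good actions must outlast repulsion from remote bad ones. When it does, the parameter grows slowly. Persistent suboptimality would force faster growth along a direction that represents $Q^*$, and is therefore impossible. When it does not, updates at a solved state can drive another state to its worst action and keep it there.

The paper makes three contributions. **(1)** We prove a criterion for global optimality, valid at every constant step size. It is exact for all monotone weights in contextual bandits, and exact at all horizons for the standard weight families. **(2)** We determine the almost-sure last-iterate rate under exponential tapers, which shows that negative samples can give convergence of any polynomial order. **(3)** We derive finite-sample bounds independent of the dimension and the number of states, and extend the criterion to sequence-level training with a binary verifier.

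## 2 Related Work

**Weighted reuse of signed feedback.** Self-imitation learning drops the negative branch (Oh et al., 2018), and TOPR applies a truncated importance ratio to that branch alone (Le Roux et al., 2025). The convergence analyses of AsymRE (Arnal et al., 2025) and of stale REINFORCE (Wang et al., 2026) are tabular. Mei and Osband (2026) gate the on-policy gradient by advantage and surprisal. They obtain tabular convergence at rate $O(1/t)$ and give a counterexample with shared parameters. Sarangi and Sinha (2026) compare contrastive objectives with success conditioning.

**Global convergence with shared parameters.** Tabular softmax updates converge globally (Agarwal et al., 2021; Laroche and Tachet des Combes, 2021). The exact gradient has rate $\Theta(1/t)$ (Mei et al., 2020), possibly after an exponential delay (Li et al., 2023). Guarantees for log-linear policies use geometric conditions on the features (Lin et al., 2025), natural-gradient or regression steps (Agarwal et al., 2021; Li et al., 2026), entropy regularization (Chen et al., 2026), or KL regularization with reference resets (Huang et al., 2026). The last of these needs only the learner's own samples, whereas we assume replay coverage.

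The closest positive result is that of Mousavi-Hosseini and Erdogdu (2026). They analyze positive-only updates without importance weights when each prompt has one correct response, separated by a margin. We allow graded rewards, stochastic transitions, and negative updates, and we prove a converse.

**Perceptron arguments.** Playing an upper bound on the norm against progress in a fixed direction is Novikoff's (1962) idea, applied to linear utilities by Shivaswamy and Joachims (2012). Lemma A.1 is a perturbed form of the perceptron cycling theorem (Block and Levin, 1970; Amaldi and Hauser, 2005). Our counterexample uses interference between states, a mechanism studied by Schaul et al. (2019).

## 3 Problem Setup

### 3.1 Weighted Signed Updates

Each state has $K\ge2$ actions, and

$$\pi_\theta(a\mid s)\propto e^{\langle\theta,\phi(s,a)\rangle},\qquad \|\phi(s,a)-\phi(s,b)\|\le1 .$$

Write $\pi_t=\pi_{\theta_t}$ and $f(s,\pi)=\sum_a\pi(a\mid s)f(s,a)$. At step $t$ the actor receives a pair $(s_t,a_t)$ and a signal $\widehat A_t\in[-1,1]$. The pair has remoteness $D_t=-\log\pi_t(a_t\mid s_t)$ and score $g_t=\phi(s_t,a_t)-\phi(s_t,\pi_t)$. With a constant step size $\eta>0$, the update is

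$$\theta_{t+1}=\theta_t+\eta\,w_t\widehat A_t\,g_t,\qquad 
w_t=\begin{cases}\omega_+(D_t),&\widehat A_t>0,\\ \omega_-(D_t),&\widehat A_t\le0.\end{cases}\tag{1}$$

A *rule* is a pair of nonincreasing functions $\omega_+:[0,\infty)\to(0,1]$ and $\omega_-:[0,\infty)\to[0,1]$. DRPO is the rule $\omega_+\equiv1$, $\omega_-(D)=e^{-\beta[D-\tau]_+}$, with $\beta>0$ and $\tau\ge0$. We will often use the function

$$\ell(D)=\omega_-(D)+e^{-D}.$$

### 3.2 Instances

An *instance of horizon $H$* consists of an MDP, features in $\mathbb R^d$, and a replay process. The MDP has disjoint finite stages $\mathcal S_1,\dots,\mathcal S_H$ and all values in $[0,1]$. We require two properties.

**(R) Stagewise realizability.** For each $h$ there is a vector $u_h$ such that, for all $s,a,b$,

$$\langle u_h,\phi(s,a)-\phi(s,b)\rangle=\mathbf 1\{s\in\mathcal S_h\}\,\bigl(Q^*(s,a)-Q^*(s,b)\bigr).$$

**(C) Coverage.** There is $\kappa>0$ such that each state $s$ has an optimal action $a^*(s)$ for which $(s,a^*(s))$ is drawn at each step with probability at least $\kappa$, given the past.

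Property (R) holds for contextual bandits with linear rewards, and for linear $Q^*$ with one parameter block per stage. It also holds for all linearly independent features, however strongly they are correlated across stages. The values of other policies need not be representable. Apart from (C), replay may be stale, refreshed, or adversarial.

Unless stated otherwise, the signal is the current advantage

$$\widehat A_t=A^{\pi_t}(s_t,a_t)=Q^{\pi_t}(s_t,a_t)-V^{\pi_t}(s_t).$$

The error is $G_t=\max_s\bigl(V^*(s)-V^{\pi_t}(s)\bigr)$. A rule is *consistent* if $T^{-1}\sum_{t<T}\mathbb EG_t\to0$ on every instance of every horizon, for all $\theta_0$ and $\eta$. Constants denoted by $C$, and those hidden in $\asymp$, may depend on the instance, the rule, $\theta_0$ and $\eta$.

## 4 Far-Field Dynamics with Shared Parameters

We first bound the growth of the parameter. We then convert slow growth into small error and identify the rules for which this succeeds.

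### 4.1 Growth under Arbitrary Reuse

**Theorem 4.1 (Pathwise stability).** *Suppose the state space is finite. There is a constant $\Gamma$, depending only on the features, such that for every sequence of samples and signals and all $L,t\ge0$,*

$$\|\theta_t\|\le\|\theta_0\|+\Gamma(L+\eta)+\eta Kt\,\ell(L).$$

(Proof: Appendix A.1.) Neither (R) nor (C) is needed, and the critic may be wrong. A vanishing negative weight gives $\|\theta_t\|=o(t)$. An exponential one gives $\|\theta_t\|=O(\log t)$, so every action keeps probability at least $t^{-O(1)}$. The self-limiting suppression that Huo et al. prove for one isolated sample therefore survives parameter sharing, data refresh, and actor–critic coupling.

**Proposition 4.2 (Slow growth forces small error).** *Consider an instance of horizon $H$, and allow signal errors $\zeta_t=\widehat A_t-A^{\pi_t}(s_t,a_t)$. If $R\ge1$ is a deterministic bound on $\|\theta_t\|$ for $t\le T$, then*

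$$\sum_{t<T}\mathbb EG_t^2\le C\,\frac{R+\sum_{t<T}\mathbb E\zeta_t^2}{\omega_+(R+\log K)^H}.$$

(Proof: Appendix A.2.) For DRPO with exact advantages, the right side is $O(\log T)$. The average error still vanishes if advantages are estimated from any number of rollouts that tends to infinity.

### 4.2 The Optimality Criterion

For $\lambda\ge1$ define the tail ratio

$$\varrho_{H,\lambda}(D)=\frac{\omega_-(D)+e^{-D}}{\omega_+(\lambda D)^H}.$$

**Theorem 4.3 (Attraction must outlast repulsion).**

**Sufficiency.** *Suppose $\inf_D\varrho_{H,\lambda}(D)=0$ for every $\lambda\ge1$. Then on every instance of horizon $H$, for all $\theta_0$ and $\eta$,*

$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb EG_t=0 .$$

*If $\varrho_{H,\lambda}(D)\to0$ as $D\to\infty$ for every $\lambda$, the lower limit is a limit.*

**Necessity.** *Suppose $\inf_D\varrho_{1,\lambda}(D)>0$ for some $\lambda\ge1$. Then for every $\eta>0$ and $\varepsilon\in(0,1)$ there is an instance of horizon one on which, from $\theta_0=0$,*

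$$\Pr(G_t\to1)\ge1-\varepsilon .$$

*This instance has two states, two actions, and a fixed replay distribution of full support. Its features represent every policy of full support.*

The proofs are in Appendices A.2 and A.3. For $H=1$ the two hypotheses are complementary, so every rule is classified. For the usual weight families, the classification holds at all horizons.

**Corollary 4.4 (Tapering is necessary and sufficient).** *If $\inf\omega_+>0$, the rule is consistent if and only if $\omega_-(D)\to0$. If $\omega_+(D)=O(e^{-cD})$ for some $c>0$, the rule is inconsistent for every $\omega_-$. In particular, weights $\omega_\pm\asymp\pi^{\beta_\pm}$ are consistent exactly when $\beta_+=0<\beta_-$.*

The table applies the corollary, together with the rates of Section 5.1. Importance ratios refer to a fixed behavior policy.

| Weights | $\omega_+$ | $\omega_-$ | Consistent | Last iterate |
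|---|---|---|---|---|
| Uncorrected or globally scaled | $1$ | constant $>0$ | no | |
| Importance ratio, truncated or not | $\asymp e^{-D}$ | $\asymp e^{-D}$ | no | |
| Positive-only | $1$ | $0$ | yes | $t^{-1/2}$ |
| TOPR | $1$ | $\asymp e^{-D}$ | yes | $t^{-1}$ |
| DRPO | $1$ | $\asymp e^{-\beta D}$ | yes | $t^{-1/\min\{\beta,2\}}$ |
| Reciprocal tapers | $1$ | $\asymp(1+D)^{-c}$ | yes | |

The positive results use only bounds on $w_t$ in terms of $D_t$. They therefore also cover weights, such as TOPR's, that depend on stored behavior probabilities bounded away from zero.

The two failures have different causes. A constant negative weight keeps moving the shared parameter after a state is solved. An importance ratio suppresses that force, but it also suppresses the attraction that would recover a lost optimal action.

To our knowledge, Corollary 4.4 is the first global guarantee in MDPs for an unregularized, unpreconditioned log-linear actor that asks the features to represent only $Q^*$, stage by stage.

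## 5 Guarantees for Tapered Updates

Throughout this section, $\omega_+\equiv1$.

### 5.1 The Exact Benefit of Negative Samples

Discarding negative samples is consistent. The next theorem shows what is gained by keeping them.

**Theorem 5.1 (Exact last-iterate rate).** *Let $\omega_-(D)\asymp e^{-\beta D}$ with $\beta>0$, or let $\omega_-\equiv0$ and $\beta=\infty$. Consider an instance in which each state has a unique optimal action and every pair is replayed with conditional probability at least $\kappa$. For all $\theta_0$ and $\eta$, almost surely,*

$$G_t=\Theta\bigl(t^{-1/\min\{\beta,2\}}\bigr).$$

*On the same instance, every update that moves only on positive-advantage samples, by a bounded multiple of their score, has $G_t=\Omega(1/t)$.*

(Proof: Appendix A.4.) The exponent does not depend on the features, the horizon, or the replay schedule. At constant step size, a taper with $\beta<1$ beats every bounded positive-only method. The order of convergence grows without limit as $\beta\downarrow0$, although the rule with $\beta=0$ is inconsistent.

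### 5.2 Dimension-Free Bounds

The constants above can be very large. For explicit bounds, allow countably many states and features in a Hilbert space. Take $\theta_0=0$ and assume

$$\Lambda=\max\Bigl\{\log K,\ \sup_D D\sqrt{\omega_-(D)}\Bigr\}<\infty .$$

For DRPO, $\Lambda\le\max\{\log K,\ \tau+1/\beta\}$.

**Theorem 5.2 (A budget for squared advantages).** *Let the samples be arbitrary, and let $\widehat A_t=\langle z_t,g_t\rangle+\zeta_t$ for vectors satisfying $\|z_{T-1}\|+\sum_{t=1}^{T-1}\|z_t-z_{t-1}\|\le U$. Then*

$$\sum_{t<T}w_t\widehat A_t^2\le9\max\Bigl\{U^2,\ \Bigl(\frac{U^4\Lambda^2T}{\eta^2}\Bigr)^{1/3},\ \sum_{t<T}\zeta_t^2\Bigr\}.$$

The last term accounts for critic and approximation error. Let $J(\pi)$ be the value from the initial distribution and $J^*$ its maximum. Each case below replaces (C) by its own coverage condition.

**Corollary 5.3 (Finite-sample optimality).** *Run $T$ steps with any $\eta\ge\Lambda\sqrt T/B$.*

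**Contextual bandits.** *Let $r(s,a)=\langle u,\phi(s,a)\rangle+b(s)$ with $\|u\|\le B$. Let a comparator $\pi^c$ have state–action law $d^c$. If the conditional law $\nu_t$ of each sample satisfies $\mathbb E_{\nu_t}[(d^c/\nu_t)^2]\le\mathcal C$, with $d^c\ll\nu_t$, then*

$$\frac1T\sum_{t<T}\mathbb E\bigl[J(\pi^c)-J(\pi_t)\bigr]\le3B\sqrt{\mathcal C/T}.$$

*For $\mathcal C\ge2$ and $T\ge\mathcal C\max\{1,B^2\}$, no learner that sees only the samples and their advantages can guarantee less than $\frac19B\sqrt{\mathcal C/T}$.*

**Finite horizon.** *Let (R) hold with $\|u_h\|\le B$, and draw samples independently from $\nu$. Suppose that any policy, run from the initial distribution or from the state marginal of $\nu$ restricted to one stage, produces at each stage a state–action measure at most $\mathcal C\nu$. Then*

$$\frac1T\sum_{t<T}\mathbb E\bigl[J^*-J(\pi_t)\bigr]\le3B(3H\mathcal C)^H\sqrt{H\mathcal C/T}.$$

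**Discounted MDPs with a refreshed critic.** *Let rewards lie in $[0,1-\gamma]$, and suppose every softmax policy has $Q^\pi(s,a)=\langle u_\pi,\phi(s,a)\rangle+b_\pi(s)$ with $\|u_\pi\|\le B$. Draw samples independently from $\nu$. Assume $d\ll\nu$ and $\mathbb E_\nu[(d/\nu)^2]\le\mathcal C$ for every state–action law $d$ reached at some time by some nonstationary policy. Split $T=nM$ into $M$ windows of $n$ steps. In window $k$ use*

$$\widehat A_t=Q^{\pi^{(k-1)}}(s_t,a_t)-Q^{\pi^{(k-1)}}(s_t,\pi_t),$$

*where $\pi^{(0)}=\pi_0$ and $\pi^{(k)}$ is a uniformly random iterate of window $k$. Then*

$$\mathbb E\bigl[J^*-J(\pi^{(M)})\bigr]\le\gamma^M+\frac{6BM\sqrt{\mathcal C/n}}{(1-\gamma)^{3/2}} .$$

(Proofs: Appendix A.5.) In the discounted case, $\widetilde O\bigl(B^2\mathcal C(1-\gamma)^{-6}\varepsilon^{-2}\bigr)$ single-sample actor steps give error $\varepsilon$. No case uses projection, regularization, or behavior probabilities.

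### 5.3 Verifier-Labeled Sequences

With a binary verifier, no critic is needed. Let prompts $x$ come from a finite set, and let responses $y$ have $H$ tokens and reward $r(x,y)\in\{0,1\}$. States are prefixes. Call a prefix *viable* if it has a correct completion, so that $Q^*(s,a)$ indicates whether $sa$ is viable. Consider

$$\theta_{t+1}=\theta_t+\eta\,w_t\,\bigl(r(x_t,y_t)-b_t\bigr)\nabla\log\pi_t(y_t\mid x_t).\tag{2}$$

Here $w_t=1$ for correct responses and $w_t=\omega_-(-\log\pi_t(y_t\mid x_t))$ for wrong ones. Measuring remoteness by mean-token surprisal, as Huo et al. do for Countdown, only rescales the argument of $\omega_-$.

**Theorem 5.4 (Critic-free optimality).** *Assume (R), and let $b_t\in[0,1-\kappa]$ be arbitrary. Suppose each viable state lies on the replayed response, and that response is correct, with conditional probability at least $\kappa$. If $\omega_-(D)\to0$, then*

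$$\sum_{t<T}\mathbb EG_t\le C\inf_{L\ge1}\bigl(L+T\ell(L)\bigr)=o(T).$$

*The bound is $O(\log T)$ for exponential tapers. If $\omega_-(D)\not\to0$, the necessity conclusion of Theorem 4.3 holds for (2) with $b_t\equiv\frac12$.*

(Proof: Appendix A.6.) Here the taper assigns credit. A failed response initially penalizes its correct prefix. Once its later mistake becomes unlikely, the whole response is remote and that penalty fades.

For a frozen bank, responses outside the bank can be declared wrong without changing the updates. With linearly independent features, one correct response per prompt thus suffices for the average success probability to tend to one, however many failures the bank contains.

## 6 Conclusion

Remoteness weights decide whether off-policy reuse reaches an optimal policy. With unit positive weights, a vanishing negative weight is necessary and sufficient, and an exponential tail fixes the exact rate.

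Several questions remain open. For $H>1$ and positive weights that vanish subexponentially, our two conditions differ by the power $H$. The bound that assumes only a linear $Q^*$ is exponential in the horizon, and the discounted bound requires a critic held fixed within windows. We have not treated learned features, Gaussian policies, or advantage noise that does not vanish.

## Appendix A: Proofs

**Proof map.** A.1 bounds the parameter. A.2 and A.3 establish the two directions of the criterion. A.4 proves the exact rate, A.5 the dimension-free bounds, and A.6 the sequence result. We write $\mathbb E_t$ for expectation given the history before sample $t$.

### A.1 Proof of Theorem 4.1

**Lemma A.1 (Perturbed cycling).** *Let $\mathcal V$ be a finite subset of the unit ball of $\mathbb R^d$. There is $\Gamma=\Gamma(\mathcal V)$ such that the following holds for all $L\ge0$ and $\eta>0$. Suppose*

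$$x_{t+1}=x_t+\sum_{v\in\mathcal V}c_{t,v}v+e_t,$$

*where $c_{t,v}\ge0$, $\sum_vc_{t,v}\le\eta$, and $c_{t,v}>0$ only if $\langle x_t,v\rangle\le L$. Then*

$$\|x_t\|\le\|x_0\|+\Gamma(L+\eta)+\sum_{j<t}\|e_j\| .$$

*Proof.* Let $\mathcal W$ be the finite family of subspaces spanned by subsets of $\mathcal V$, including $\{0\}$. Choose $\sigma\in(0,1]$ with $\operatorname{dist}(v,W)\ge\sigma$ whenever $W\in\mathcal W$ and $v\in\mathcal V\setminus W$. Set

$$r_0=0,\qquad r_{k+1}=\tfrac2\sigma(L+\eta+r_k).$$

Then $r_d=\Gamma(L+\eta)$ with $\Gamma=\sum_{j=1}^d(2/\sigma)^j$. Define

$$\Phi(x)=\max_{W\in\mathcal W}\bigl(\operatorname{dist}(x,W)^2+r_{\dim W}^2\bigr)^{1/2}.$$

This function is $1$-Lipschitz, and $\|x\|\le\Phi(x)\le\|x\|+r_d$. It therefore suffices to prove $\Phi(x')\le\Phi(x_t)$, where $x'=x_t+z$ and $z=\sum_vc_{t,v}v$.

Let $W$ attain the maximum at $x'$. Put $k=\dim W$ and $n=x'-P_Wx'$, where $P_W$ is the orthogonal projection. Comparing $W$ with $\{0\}$ gives $\|P_Wx'\|\le r_k$. Hence every $v$ with $c_{t,v}>0$ satisfies

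$$\langle n,v\rangle\le L+\eta+r_k=\sigma r_{k+1}/2 .$$

Suppose $\langle n,v\rangle>0$ for such a $v$. Then $v\notin W$, and $W'=W+\mathbb Rv$ satisfies

$$\operatorname{dist}(x',W')^2+r_{k+1}^2=\|n\|^2-\frac{\langle n,v\rangle^2}{\operatorname{dist}(v,W)^2}+r_{k+1}^2\ge\|n\|^2+\tfrac34r_{k+1}^2>\|n\|^2+r_k^2 .$$

This contradicts the choice of $W$. Thus $\langle n,z\rangle\le0$, and

$$\operatorname{dist}(x_t,W)^2=\|n-P_{W^\perp}z\|^2\ge\|n\|^2 .$$

It follows that $\Phi(x_t)\ge\Phi(x')$. ∎

For the theorem, let $\mathcal V$ consist of all differences $\phi(s,a)-\phi(s,b)$. Fix a step with action $a$, and suppress the state. Note that $\langle\theta_t,\phi_a-\phi_b\rangle=\log(\pi_a/\pi_b)$.

A positive step equals $c\sum_b\pi_b(\phi_a-\phi_b)$ with $0\le c\le\eta$. A term with $\log(\pi_a/\pi_b)>L$ has $\pi_b<e^{-L}$. Assign these terms to $e_t$, so that $\|e_t\|\le\eta Ke^{-L}$.

A negative step equals $c\sum_b\pi_b(\phi_b-\phi_a)$ with $0\le c\le\eta\omega_-(D_t)$, and $\log(\pi_b/\pi_a)\le D_t$. If $D_t\le L$, every term meets the lemma's condition. Otherwise assign the whole step to $e_t$, so that $\|e_t\|\le\eta\omega_-(L)$.

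In all cases $\|e_t\|\le\eta K\ell(L)$, and the lemma gives the result. ∎

The same proof applies to (2), with $\eta H$ in place of $\eta$. The sequence score is a sum of $H$ token scores, and each token's surprisal is at most that of the response.

### A.2 Proof of Proposition 4.2 and of Sufficiency

Define

$$\delta_{t,h}=\max_{s\in\mathcal S_h}\bigl(V^*(s)-Q^*(s,\pi_t)\bigr),\qquad \xi_{t,h}=\sum_{j>h}\delta_{t,j}.$$

Backward induction in the Bellman equations gives

$$0\le Q^*-Q^{\pi_t}\le\xi_{t,h}\ \text{ on stage }h,\qquad \max_h\delta_{t,h}\le G_t\le\sum_h\delta_{t,h}.\tag{3}$$

Put $\underline\omega=\omega_+(R+\log K)$. Since $D_t\le\|\theta_t\|+\log K$, every positive sample has $w_t\ge\underline\omega$. Let

$$A_t^*=Q^*(s_t,a_t)-Q^*(s_t,\pi_t),\qquad e_t=\widehat A_t-A_t^* .$$

By (R), $\langle u_h,g_t\rangle=\mathbf 1\{s_t\in\mathcal S_h\}A_t^*$. By (3), $|e_t|\le\xi_{t,h}+|\zeta_t|$ when $s_t\in\mathcal S_h$. We claim that

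$$w_t\widehat A_tA_t^*\ge\tfrac12\underline\omega\,[A_t^*]_+^2-\tfrac94e_t^2.\tag{4}$$

If $A_t^*>2|e_t|$, then $\widehat A_t\ge A_t^*/2>0$, and (4) follows. Otherwise $[A_t^*]_+^2\le4e_t^2$, while $\widehat A_tA_t^*=(A_t^*+e_t)A_t^*\ge-e_t^2/4$. This again gives (4).

Applying (C) at the state that attains $\delta_{t,h}$ gives

$$\mathbb E_t\bigl[\mathbf 1\{s_t\in\mathcal S_h\}[A_t^*]_+^2\bigr]\ge\kappa\delta_{t,h}^2 .$$

Write $X_h=\sum_{t<T}\mathbb E\delta_{t,h}^2$ and $\Xi=\sum_{t<T}\mathbb E\zeta_t^2$. Summing (4) over the steps at stage $h$ yields

$$\frac{2R\|u_h\|}{\eta}\ge\frac{\mathbb E\langle u_h,\theta_T-\theta_0\rangle}{\eta}\ge\frac{\kappa\underline\omega}2X_h-\frac92\Bigl(H\sum_{j>h}X_j+\Xi\Bigr).$$

Thus $X_h\le C\underline\omega^{-1}\bigl(R+\Xi+\sum_{j>h}X_j\bigr)$. Induction from $h=H$, followed by (3), proves the proposition. ∎

For sufficiency, take $L\ge1$ and an integer

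$$T\in I_L=\bigl[L/\ell(L),\ 3L/\ell(2L)\bigr].$$

Theorem 4.1 at level $2L$ permits $R=CL$. Choose $\lambda\ge1$, independent of $L$, with $R+\log K\le\lambda L$. The proposition gives

$$\frac1T\sum_{t<T}\mathbb EG_t^2\le C\varrho_{H,\lambda}(L).$$

Because $\ell$ is nonincreasing and at most $2$, each $I_L$ contains an integer and lies above $L/2$. Because $\varrho_{H,\lambda}(L)\ge e^{-L}$, an infimum of zero is approached along a sequence $L\to\infty$. Cauchy–Schwarz now proves the statement about the lower limit. The intervals $I_1,I_2,I_4,\dots$ cover all large $T$, which proves the statement about the limit. ∎

### A.3 Proof of Necessity and of Corollary 4.4

Assume $\ell(D)\ge c_0\,\omega_+(\lambda D)$ for all $D$, with $c_0>0$.

**The instance.** State $i\in\{1,2\}$ has a good action with reward $1$ and feature $v_i$, and a bad action with reward $0$ and feature $0$. Take

$$v_1=(\mu,0),\qquad v_2=(-\tfrac12,\tfrac12),\qquad\mu=\frac1{32\lambda}.$$

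These vectors are linearly independent, so (R) holds and every policy of full support is representable. Replay chooses state $2$ with probability $q\le\frac12$, to be fixed below, and chooses the action uniformly.

Write $\theta=(x,y)$. Let $p_i$ be the probability of the good action at state $i$. Its log-odds are $\mu x$ at state $1$ and $(y-x)/2$ at state $2$. A step at state $i$ adds $\eta cv_i$, where

$$c=\omega_+(-\log p_i)(1-p_i)^2\quad\text{or}\quad c=\omega_-(-\log(1-p_i))\,p_i^2,\tag{5}$$

for the good and the bad action respectively. Let $f_i\le2$ be the sum of these two values.

Put $Z=x-2y$. A step at state $1$ raises $Z$ by $\eta\mu c$, and a step at state $2$ lowers it by $\frac32\eta c$. Also $y\ge0$ at all times.

**Comparing the forces.** We claim that $f_2\le Mf_1$ on $\{Z\ge-1,\ y\ge0\}$, for a constant $M$ independent of $q$. On this set $x\ge-1$. For $x\le1/\mu$, the first value in (5) bounds $f_1$ away from zero, so the claim holds there.

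For $x>1/\mu$ we have $(x-y)/2\ge(x-1)/4\ge x/8$. Hence $p_2\le e^{-x/8}$ and

$$f_2\le\omega_+(x/8)+e^{-x/4}.$$

Let $D=-\log(1-p_1)$. Then $D\le\mu x+\log2\le2\mu x$, so $2\lambda D\le x/8$. It follows that $f_2\le(1+1/c_0)\,\ell(2D)$. On the other hand, $p_1\ge\frac12$ gives

$$f_1\ge\omega_+(\log2)\,e^{-2D}+\tfrac14\omega_-(D)\ge\tfrac14\omega_+(\log2)\,\ell(2D).$$

This proves the claim.

**A supermartingale.** Set

$$k=\log(1/\varepsilon),\qquad k_1=1-e^{-k\eta\mu},\qquad k_2=e^{3k\eta/2}-1,\qquad q=\min\Bigl\{\tfrac12,\frac{k_1}{4k_2M}\Bigr\}.$$

For $c\in[0,1]$, convexity gives $e^{-k\eta\mu c}\le1-k_1c$ and $e^{3k\eta c/2}\le1+k_2c$. Therefore, while $Z_t\ge-1$, the process $N_t=e^{-kZ_t}$ satisfies

$$\mathbb E_tN_{t+1}\le N_t\Bigl(1-\frac{k_1f_1}4+\frac{qk_2f_2}2\Bigr)\le N_t\Bigl(1-\frac{k_1f_1}8\Bigr).$$

Stop the process when $Z_t<-1$. It is then a nonnegative supermartingale started at $1$, so the stop occurs with probability at most $e^{-k}=\varepsilon$.

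Almost surely on the complementary event, $N_t$ converges and $\sum_tN_tf_1(\theta_t)<\infty$. Suppose the limit is positive. Then $\sum_tf_1(\theta_t)<\infty$. Each step has length at most $\eta(1+M)f_1(\theta_t)$, so $\theta_t$ is bounded. But $f_1$ is bounded away from zero on bounded sets, a contradiction.

Hence $Z_t\to\infty$. The log-odds at state $2$ equal $-(Z_t+y_t)/2$ and tend to $-\infty$, so $G_t\to1$. ∎

For Corollary 4.4, suppose first that $\inf\omega_+>0$. If $\omega_-\to0$, every $\varrho_{H,\lambda}$ tends to zero. Otherwise $\varrho_{1,1}\ge\inf\omega_->0$. Finally, if $\omega_+(D)=O(e^{-cD})$, then $\varrho_{1,\lambda}$ is bounded away from zero for $\lambda=\max\{1,1/c\}$. ∎

### A.4 Proof of Theorem 5.1

Put $\alpha=\min\{\beta,2\}$. For $b\ne a^*(s)$ define

$$v_{s,b}=\phi(s,a^*(s))-\phi(s,b),\qquad m_{s,b}=\langle\theta,v_{s,b}\rangle,\qquad m_s=\min_bm_{s,b},\qquad m=\min_sm_s .$$

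The function $m(\theta)$ is $1$-Lipschitz. Let $\Delta>0$ be the smallest gap $V^*(s)-Q^*(s,b)$. The vector $u=\sum_hu_h$ satisfies $\langle u,v_{s,b}\rangle\ge\Delta$. Put $\rho=\Delta/(2\|u\|)\le\frac12$.

If $m\ge0$, then $e^{-m_{s,b}}/K\le\pi(b\mid s)\le e^{-m_{s,b}}$, and (3) gives $G\asymp e^{-m}$. If $m<0$, then $G\ge\Delta/2$. It suffices to show that $e^{\alpha m(\theta_t)}=\Theta(t)$ almost surely.

**Steps near the optimum.** Fix $m_0\ge0$ such that $Ke^{-m_0}\le\rho^2/8$ and such that $m\ge m_0$ implies $G\le\Delta/4$. When $m\ge m_0$, suboptimal actions have advantage in $[-1,-3\Delta/4]$. The optimal action has advantage

$$\sum_{b\ne a^*}\pi(b\mid s)\bigl(Q^\pi(s,a^*)-Q^\pi(s,b)\bigr)\asymp e^{-m_s}.$$

A suboptimal sample $(s,b)$ therefore produces the step $c(v+e)$, with

$$v=v_{s,b},\qquad e=-\sum_{b'\ne a^*}\pi(b'\mid s)\,v_{s,b'},\qquad c\asymp e^{-\beta\langle\theta,v\rangle},$$

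where $c=0$ if $\beta=\infty$. An optimal sample produces the step $cv$, where $c\asymp e^{-2m_s}$ and $v$ is the average of the $v_{s,b}$ with weights proportional to $e^{-m_{s,b}}$. The entropy of these weights is at most $\log K$, so $m_s\le\langle\theta,v\rangle\le m_s+\log K$.

Thus, whenever $m(\theta_t)\ge m_0$, the step has the form $c_t(v_t+e_t)$ with

$$v_t\in\operatorname{conv}\{v_{s,b}\},\qquad\|e_t\|\le\rho^2/8,\qquad0\le c_t\le C_1e^{-\alpha\langle\theta_t,v_t\rangle}.\tag{6}$$

Its length is at most $2c_t$, and its component along $u/\|u\|$ is at least $\rho c_t$.

At each time, select a pair $(s,b)$ attaining $m(\theta_t)$. Call the sample *critical* if it equals $(s,b)$ when $\beta\le2$, or $(s,a^*(s))$ when $\beta>2$. A sample is critical with conditional probability at least $\kappa$. When $m(\theta_t)\ge m_0$, a critical sample has $c_t\ge c_*e^{-\alpha m(\theta_t)}$ for a constant $c_*>0$.

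**Upper bound on $m$.** By (6), one step raises $m$ by at most $2C_1e^{-\alpha m}$ when $m\ge m_0$. It always raises $m$ by at most $\eta$. So the increments of $e^{\alpha m(\theta_t)}$ are bounded above, and $e^{\alpha m(\theta_t)}=O(t)$.

A bounded positive-only update moves only on optimal samples when $m\ge m_0$, and their scores have norm at most $Ke^{-m}$. The same argument gives $e^{m(\theta_t)}=O(t)$, which proves the theorem's last claim.

**Movement within a window.** Fix $n\ge1$. Suppose $m(\theta_\sigma)\ge L\ge m_0$, and consider the next $N_L=\lceil ne^{\alpha L}\rceil$ steps. Write $d_t=\theta_t-\theta_\sigma$ and $S_t=\sum_{\sigma\le j<t}c_j$. As long as $m\ge m_0$ at times $\sigma,\dots,t-1$,

$$\rho S_t\le\|d_t\|\le2S_t .$$

Since $\langle\theta_\sigma,v_j\rangle\ge L$, (6) also gives

$$c_j\langle d_j,v_j\rangle\le C_1\sup_{z\ge L}e^{-\alpha z}(z-L)\le\frac{C_1}\alpha e^{-\alpha L}.$$

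Expand $\|d_{j+1}\|^2$ and sum over $j$, using $N_Le^{-\alpha L}\le2n$ and $c_j\le C_1$. The result is

$$\rho^2S_t^2\le\|d_t\|^2\le\frac{4C_1n}\alpha+\frac{\rho^2}2S_t^2+4C_1S_t .$$

Hence $S_t\le C_2\sqrt n$, with $C_2$ independent of $n$ and $L$. If $L\ge m_0+2C_2\sqrt n$, induction on $t$ shows that throughout the window

$$S_t\le C_2\sqrt n,\qquad m(\theta_t)\ge L-2C_2\sqrt n .\tag{7}$$

**Lower bound on $m$.** Fix $n$ so large that $\frac12\kappa c_*e^{-\alpha}n>C_2\sqrt n$. For integers $L$, let $\sigma_L$ be the first time at which $m\ge L$. Corollary 4.4 and Fatou's lemma give $\liminf_tG_t=0$ almost surely, so every $\sigma_L$ is finite.

By the Azuma–Hoeffding inequality, the window starting at $\sigma_L$ contains at least $\kappa N_L/2$ critical samples, except with probability $e^{-\kappa^2N_L/2}$. Suppose it does, with $L$ large, and suppose $m<L+1$ throughout the window. Then at its end

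$$S_t\ge\tfrac12\kappa N_L\,c_*e^{-\alpha(L+1)}>C_2\sqrt n,$$

contradicting (7).

By Borel–Cantelli, almost surely $\sigma_{L+1}\le\sigma_L+N_L$ for all large $L$. Hence $\sigma_{L+1}=O(e^{\alpha L})$. For $\sigma_L\le t<\sigma_{L+1}$, (7) now gives $e^{\alpha m(\theta_t)}=\Omega(e^{\alpha L})=\Omega(t)$. ∎

### A.5 Proofs of Theorem 5.2 and Corollary 5.3

Let $S=\sum_{t<T}w_t\widehat A_t^2$. We have $\langle\theta_t,g_t\rangle=\mathcal H_t-D_t$, where $\mathcal H_t\in[0,\log K]$ is the entropy of $\pi_t(\cdot\mid s_t)$. For either sign of the signal, it follows that

$$w_t\widehat A_t\langle\theta_t,g_t\rangle\le\Lambda\sqrt{w_t}\,|\widehat A_t| .$$

Expanding squares and applying Cauchy–Schwarz gives $\|\theta_t\|^2\le\eta^2S+2\eta\Lambda\sqrt{TS}$ for $t\le T$. Hence

$$\frac1\eta\max_{t\le T}\|\theta_t\|\le\sqrt S+\sqrt{2\Lambda/\eta}\,(TS)^{1/4}.\tag{8}$$

Summation by parts gives $\sum_{t<T}\langle z_t,\theta_{t+1}-\theta_t\rangle\le U\max_{t\le T}\|\theta_t\|$. Therefore

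$$S\le U\sqrt S+U\sqrt{2\Lambda/\eta}\,(TS)^{1/4}+\Bigl(S\sum_{t<T}\zeta_t^2\Bigr)^{1/2}.\tag{9}$$

One of the three terms is at least $S/3$. Solving in each case proves the theorem. ∎

In the corollary, $\eta\ge\Lambda\sqrt T/B$. Whenever (9) holds with $U\ge B$ and $\zeta\equiv0$, it gives $S\le9U^2$.

**Contextual bandits.** Take $z_t=u$, so that $S\le9B^2$. By Cauchy–Schwarz,

$$J(\pi^c)-J(\pi_t)=\mathbb E_{d^c}A^{\pi_t}\le\bigl(\mathcal C\,\mathbb E_t[\widehat A_t]_+^2\bigr)^{1/2}.$$

Averaging over $t$ and applying Jensen's inequality gives the upper bound.

For the lower bound, let the initial distribution be uniform on $N=\lceil4T/\mathcal C\rceil\le5T/\mathcal C$ contexts. Context $i$ has two actions with features $\pm\mathbf e_i/2$, where $\mathbf e_i$ is the $i$th basis vector. Let $r=\frac12+\langle u,\phi\rangle$, where the coordinates of $u$ are independent and uniform on $\pm B/\sqrt N$. Replay gives each of these $2N$ pairs mass $1/(N\mathcal C)$, and gives the remainder to a context with zero features.

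The optimal policy has coverage coefficient $\mathcal C$. Each context is unseen with probability at least $1-2T/(N\mathcal C)\ge\frac12$, and then costs $B/(2\sqrt N)$ in expectation. The expected error is thus at least $B/(4\sqrt N)\ge\frac19B\sqrt{\mathcal C/T}$.

**Finite horizon.** Use $A_t^*$ and $e_t$ from A.2, and let

$$S_h=\mathbb E\sum_{t<T}\mathbf 1\{s_t\in\mathcal S_h\}\,w_t\widehat A_t^2 .$$

For $s\in\mathcal S_h$, telescoping along a trajectory that follows an optimal policy $\pi^*$ after $(s,a)$ gives

$$0\le(Q^*-Q^\pi)(s,a)=\mathbb E_{\pi^*}\Bigl[\sum_{j>h}A^\pi(s_j,a_j)\Bigm|s,a\Bigr].$$

Here $j$ indexes stages. The square of this quantity is at most $H\,\mathbb E_{\pi^*}\sum_{j>h}[A^\pi]_+^2$. Also $e_t^2$ is at most the sum of the squares of $(Q^*-Q^{\pi_t})(s_t,a_t)$ and $(Q^*-Q^{\pi_t})(s_t,\pi_t)$. The coverage condition therefore yields

$$\mathbb E\sum_{t<T}\mathbf 1\{s_t\in\mathcal S_h\}\,e_t^2\le2H\mathcal C\sum_{j>h}S_j .$$

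Since $w_t\widehat A_tA_t^*\ge\frac12(w_t\widehat A_t^2-e_t^2)$, taking inner products of the steps with $u_h$ gives

$$S_h\le\frac{2B}\eta\,\mathbb E\|\theta_T\|+2H\mathcal C\sum_{j>h}S_j .$$

Solving this recursion, with $\mathcal C\ge1$, gives $\bar S:=\sum_hS_h\le U\,\mathbb E\|\theta_T\|/\eta$ for $U=B(3H\mathcal C)^H$. By (8) and Jensen's inequality, $\bar S$ satisfies (9) with $\zeta\equiv0$. Thus $\bar S\le9U^2$.

Telescoping from the initial distribution gives $J^*-J(\pi_t)\le(H\mathcal C\,\mathbb E_t[\widehat A_t]_+^2)^{1/2}$. Averaging proves the bound.

**Discounted MDPs.** In window $k$ take $z_t=u_{\pi^{(k-1)}}$. Then $U=2BM$ is admissible, so $S\le36B^2M^2$. The rest is the standard error propagation for approximate policy iteration (Munos, 2003), which we include.

Let $V_k$, $Q_k$ and $\mathsf P_k$ be the values and transition operator of $\pi^{(k)}$, and let $\mathsf P_*$ be the transition operator of an optimal policy. Define

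$$\epsilon_k=\max_aQ_{k-1}(\cdot,a)-Q_{k-1}(\cdot,\pi^{(k)})\ge0 .$$

Then

$$V_k-V_{k-1}=(I-\gamma\mathsf P_k)^{-1}\bigl(Q_{k-1}(\cdot,\pi^{(k)})-V_{k-1}\bigr)\ge-(I-\gamma\mathsf P_k)^{-1}\epsilon_k .$$

Consequently,

$$\begin{aligned}V^*-V_k&\le\gamma\mathsf P_*(V^*-V_{k-1})+\epsilon_k+\gamma\mathsf P_k(V_{k-1}-V_k)\\&\le\gamma\mathsf P_*(V^*-V_{k-1})+(I-\gamma\mathsf P_k)^{-1}\epsilon_k .\end{aligned}$$

Unrolling gives

$$J^*-J(\pi^{(M)})\le\gamma^M+\frac1{1-\gamma}\sum_{k=1}^M\gamma^{M-k}\,\mathbb E_{d_k}\epsilon_k,$$

where each $d_k$ is a mixture of reachable state laws. Pair $d_k$ with the action that maximizes $Q_{k-1}$. The coverage bound is preserved under mixtures, so

$$\mathbb E_{d_k}\epsilon_k\le\Bigl(\mathcal C\,\mathbb E_\nu\bigl[Q_{k-1}(s,a)-Q_{k-1}(s,\pi^{(k)})\bigr]_+^2\Bigr)^{1/2}.$$

Let $Y_k$ be the expected sum of $[\widehat A_t]_+^2$ over window $k$. Since $\pi^{(k)}$ is a uniformly random iterate, the right side has expectation at most $\sqrt{\mathcal CY_k/n}$. Cauchy–Schwarz and $\sum_kY_k\le36B^2M^2$ finish the proof. ∎

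### A.6 Proof of Theorem 5.4

Use $\delta_{t,h}$ and $\xi_{t,h}$ from A.2. At a viable state $s$, the quantity $V^*(s)-Q^*(s,\pi_t)$ is the probability of choosing a token that destroys viability. At other states it is zero.

Let $(s,a)$ be the stage-$h$ pair of the replayed response. By (R),

$$\langle u_h,\nabla\log\pi_t(y_t\mid x_t)\rangle=Q^*(s,a)-Q^*(s,\pi_t).$$

This equals $V^*(s)-Q^*(s,\pi_t)\in[0,\delta_{t,h}]$ if $sa$ is viable, and is nonpositive otherwise. We bound the contributions of correct and wrong responses to $\langle u_h,\theta_{t+1}-\theta_t\rangle/\eta$.

Correct responses contribute nonnegative amounts. By coverage and $1-b_t\ge\kappa$, their expected contribution is at least $\kappa^2\delta_{t,h}$.

A wrong response contributes a nonnegative amount unless $sa$ is viable. In that case it contributes at least $-w_t\delta_{t,h}$. It also loses viability at a later stage, so $\pi_t(y_t\mid x_t)\le\xi_{t,h}$. Choose $p\in(0,1)$ with $\omega_-(\log(1/p))\le\kappa^2/2$. If $\xi_{t,h}\le p$, then $w_t\le\kappa^2/2$. Otherwise $w_t\delta_{t,h}\le1\le\xi_{t,h}/p$. Therefore

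$$\frac1\eta\,\mathbb E_t\langle u_h,\theta_{t+1}-\theta_t\rangle\ge\frac{\kappa^2}2\delta_{t,h}-\frac{\xi_{t,h}}p .$$

Sum over $t<T$ and induct from $h=H$. With (3), this gives $\sum_{t<T}\mathbb EG_t\le CR$ for any deterministic bound $R$ on $\max_{t\le T}\|\theta_t\|$. The sequence form of Theorem 4.1 permits $R=C(L+T\ell(L))$ for every $L\ge1$, which proves the bound.

For the converse, assume $\inf\omega_->0$ and use the instance of A.3. The coefficients in (5) become $(1-p_i)/2$ and $\omega_-(-\log(1-p_i))\,p_i/2$. Now $f_1$ is bounded away from zero everywhere, so $f_2\le Mf_1$ for some constant $M$. The supermartingale argument of A.3 then applies unchanged. ∎
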